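# Variational minimax prediction of Markov chains under KL loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the first-order asymptotics of the minimax KL risk for predicting the next state of a stationary Markov chain on $k\ge3$ states from $n$ observed transitions. No mixing assumption is made, and the results hold whenever $n\to\infty$ with $c=n/k^2$ bounded away from zero. For fixed $c$, the risk converges to the value $\Psi(c)$ of a variational problem, which couples a scalar Poisson estimation problem to the occupation times of a slow Markov process. This limit has a phase transition. For all sufficiently small $c$ it equals the limiting minimax risk for $n$ i.i.d. samples on $k^2$ points. For large $c$ it exceeds that risk by an unbounded factor. When $c\to\infty$, at any rate, the risk is asymptotic to $C_k n^{-1}\log(n/k^2)$. We identify $C_k$ for every $k$; in particular $C_3=1/e$, $C_4=3/e$, and $C_k\sim k^2/2$.

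## Introduction

A language model over a large dictionary has few observations per parameter. Paninski (*1*) studied this situation for $N$ i.i.d. samples on $m$ points. He bounded the minimax KL risk from above by a variational argument and from below using Dirichlet priors. His bounds meet as $N/m\to0$, and as $N/m\to\infty$, where the risk for fixed $m$ had been found in (*2*). He singled out $N\approx m$ as the range needing further work.

Even the simplest language model with context, the bigram model (*3*), is a Markov chain, and we ask the same questions for it. Let $X_0,X_1,\dots$ be a stationary chain on $k$ states with unknown transition matrix $M$, and set
$$R(n,k)=\inf_q\ \sup\ E\,D\big(M(X_n,\cdot)\,\|\,q(\cdot\mid X_0,\dots,X_n)\big).$$
The supremum is over all $M$ and all stationary laws $\mu$ of $M$. This risk has order $n^{-1}\log\log n$ for $k=2$ (*4*); see also (*5*). Han, Jana and Wu (*6*) proved that it has order $(k^2/n)\log(n/k^2)$ when $k\ge3$ and $n/k^2$ exceeds a constant. Their bounds match up to constant factors. They therefore leave open the leading constant, and the cost of dependence when $n\approx k^2$. We settle both questions.

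Let $\ell(t,g)=t\log(t/g)-t+g$, and let $Y_y$ be Poisson with mean $y$. For a finite measure $\pi$ of bounded support in $[0,\infty)$, define
$$\rho_\pi(u)=\inf_g\int E\,\ell\big(t,g(Y_{ut})\big)\,\pi(dt).$$
The optimal $g$ is the posterior mean. Let $\mathcal P$ consist of those $\pi$ whose mass and first moment are both at most one, and put $\Phi(c)=\sup_{\pi\in\mathcal P}\rho_\pi(c)$. This is the limiting i.i.d. risk, as one would expect from the oracle results of (*7, 8*). The Markov limit is
$$\Psi(c)=\sup_{Z,\,x,\,\pi}\ \sum_i E\Big[1\{Z_1=i\}\,\rho_{\pi_i}\big(cL_i(1)/x_i^2\big)\Big].\tag{1}$$
Here $Z$ ranges over stationary irreducible continuous-time Markov chains with finitely many states, and $L_i(t)$ is the time $Z$ spends in $i$ during $[0,t]$. The numbers $x_i>0$ satisfy $\sum_i x_i\le1$, and $\pi_i\in\mathcal P$. A state $i$ of $Z$ represents a cluster of $x_ik$ words, or a topic. The one-state process shows that $\Psi\ge\Phi$.

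For the heavily sampled limit, define
$$\gamma_s=\sup_{\tau,\ t>0}\frac{t\,P(\tau>t)}{E\tau},\qquad C_k=\max_{1\le s\le k-2}\gamma_s\binom{k-s}{2},\tag{2}$$
where $\tau$ ranges over exit times of continuous-time Markov chains from a set of $s$ transient states. Then $\gamma_1=1/e$, and $\gamma_s\le1$ by Markov's inequality. Sums of $s$ i.i.d. exponentials show that $\gamma_s\to1$. Hence $C_3=1/e$, $C_4=3/e$ and $C_k\sim k^2/2$.

We will use the following properties of $\rho$.

- It is nonincreasing in $u$, by Poisson thinning.
- It is continuous in $(\pi,u)$ when the supports stay bounded, by the posterior-mean formula and dominated convergence.
- It is nonnegative, homogeneous and superadditive in $\pi$, being an infimum of nonnegative linear functionals.
- If $\pi^{[s]}$ is the image of $\pi$ under $t\mapsto st$, then $\rho_{\pi^{[s]}}(u)=s\rho_\pi(su)$.

Thus $\Phi$ and $\Psi$ are nonincreasing, while $c\Phi(c)$ and $c\Psi(c)$ are nondecreasing. Both functions are finite, by (5) and (10) below, and hence continuous. Also, $c\Phi(c)$ is concave, since it is the supremum of $\rho_\pi(1)$ over measures of mass at most one and first moment at most $c$.

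## Upper bounds

We first show that a predictor may be given a coarse description of the chain at negligible cost. We then smooth each row using that description. The main step is to show that the visit counts of an arbitrary chain follow the occupation times of a process $Z$ as in (1).

The risk is linear in $\mu$, so we may assume that the chain is irreducible on the support of $\mu$. We generate it from independent i.i.d. *streams*: the $j$th departure from $a$ goes to the $j$th symbol of stream $a$, which has law $M(a,\cdot)$. Write $N_a(t)=\#\{j<t:X_j=a\}$.

Three known bounds will be needed. The first is the normalization inequality of (*1*): for a distribution $p$ on $k$ points and a positive vector $g$,
$$D\Big(p\,\Big\|\,g\big/\textstyle\sum_b g_b\Big)\le\dfrac1k\displaystyle\sum_b\ell(kp_b,g_b).\tag{3}$$
Second, the add-one estimator from $N$ i.i.d. samples has risk at most $\log(1+\frac{k-1}{N+1})$; see (*9*). Third, on every sequence of $N$ symbols from $r$ letters, the cumulative log loss of the add-$\frac12$ (KT) rule exceeds that of any fixed distribution by at most
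$$\tfrac{r-1}{2}\log(1+N/r)+2r.\tag{4}$$
This follows from the standard bound $\sum_{j<N}\log\frac{j+r/2}{j+1/2}$ (*10, 11*). If a new KT rule is run on a predictably chosen subset of the departures from a state, the expected sum of its KL losses equals its expected excess log loss. So (4) applies to that sum.

### Reduction to a block

The *block loss* of a sequential predictor is the sum of its expected KL losses at the times $n'\le t<n$.

**Lemma 1.** *Let $\mathcal Q$ be a finite family of predictors. Suppose that for every chain in a given class, some member of $\mathcal Q$ has block loss at most $b$. Then the minimax risk of that class at time $n$ is at most $(b+\log|\mathcal Q|)/(n-n')$.*

The uniform Bayes mixture of $\mathcal Q$, started at time $n'$, has block loss at most $b+\log|\mathcal Q|$. Apply its time-$t$ rule to the last $t+1$ observations, and average these predictions over $n'\le t<n$. Stationarity and convexity give the claim. $\square$

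This is the averaging argument of (*6, 12*), restricted to a block. Taking $n'=0$ and one KT rule per row gives, as in (*6*),
$$R(n,k)\le\frac{k^2}{2n}\big(\log(1+n/k^2)+4\big).\tag{5}$$
From now on $n'=\lfloor(1-\varepsilon)n\rfloor$, with $\varepsilon$ small and fixed.

### A single row

**Lemma 2.** *Fix $A,\eta>0$. There is a constant $K$ such that, for all large $k$ and all $G\subseteq\{1,\dots,k\}$, some family of at most $e^{\eta k}$ estimator sequences has the following property. For every distribution $p$ there are a member $(\hat p_N)$ and a finitely supported measure $\nu$, of mass at most $|G|/k$ and first moment at most $1+\eta$, such that $\rho_\nu\le K$ and*
$$E\Big(D(p\|\hat p_N)-\rho_\nu(N/k)-Kp(G^c)\Big)_+\le\eta\qquad(0\le N\le Ak).$$

Put $t_b=kp_b$. Choose $B$ large and then $h$ small. We define a vector $g$, normalize it, and apply (3).

If $t_b>B$, set $g_b=\lceil t_b\rceil$. There are at most $k/B$ such entries, and they contribute at most $1/B$ to (3). Their positions and values can be specified in at most $\big(\sum_{j\le k/B}\binom{2k}{j}\big)^2\le e^{\eta k/2}$ ways.

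If $t_b\le B$ and $b\notin G$, set $g_b=h$. These entries contribute at most $p(G^c)\log(B/h)+h$.

For the remaining entries, let $\bar t_b=h(\lfloor t_b/h\rfloor+1)$ and $\nu=k^{-1}\sum_b\delta_{\bar t_b}$. The number of possible $\nu$ is polynomial in $k$. Let $g_b$ be the posterior mean under $\nu$, at $u=N/k$, evaluated at the observed count of $b$.

Since $h\le g_b\le B+1$, each of these losses is $O(\log(1/h))$, with constants depending on $A$ and $B$. Replacing $t_b$ by $\bar t_b$ changes the loss by $O(h\log(1/h))$. The count of $b$ is within total variation distance $B/k+Ah$ of $Y_{u\bar t_b}$. The expected contribution of these entries is therefore
$$\rho_\nu(N/k)+O(h\log(1/h))+o(1).$$
For fixed $h$, changing one sample changes this contribution by $O(1/k)$. Its variance is thus $O(1/k)$, by the Efron–Stein inequality. Adding the three contributions proves the lemma. $\square$

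### The slow process of an arbitrary chain

Given a partition of the support of $\mu$ into clusters $G_i$, write $k_i=|G_i|$ and $w_i=\mu(G_i)$. For $a\in G_i$, let $e_a=M(a,G_i^c)$. Let $T_a$ be the hitting time of $a$.

**Lemma 3.** *For every chain and every $\Delta>0$ there are a partition, and a stationary irreducible continuous-time chain $Z$ with law $(w_i)$ coupled to $X$, with the following properties. Here $C$ is an absolute constant.*

*(a) $\sum_a\mu_ae_a\le Ck\log k/\Delta$.*

*(b) For every integer $t\ge0$,*
$$\sum_i\sum_{a\in G_i}E\Big|N_a(t)-\frac{\mu_a}{w_i}L_i(t)\Big|\le C\big(\Delta+\sqrt{t\Delta}+\sqrt{tk}\big).$$

*(c) Suppose $\Delta+k=o(n)$, and fix $0<\alpha<1$. If there are $s+1$ clusters, then*
$$P(\alpha n\le T_a\le n)\le\gamma_s\log(1/\alpha)+o(1),$$
*uniformly over chains and states, with $\gamma_0=0$.*

We use the commute-time metric $d(a,b)=E_aT_b+E_bT_a$. Two standard identities hold without reversibility (*13*). The probability of reaching $b$ from $a$ before returning to $a$ is $1/(\mu_ad(a,b))$. The expected number of visits to $y$ during a round trip between $a$ and $b$ is $\mu_yd(a,b)$.

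For $a\ne b$, let $f(y)=P_y(T_a<T_b)$. The first identity gives
$$(I-M)f=\frac{1}{d(a,b)}\Big(\frac{1_a}{\mu_a}-\frac{1_b}{\mu_b}\Big),\qquad \tfrac12E\big(f(X_1)-f(X_0)\big)^2=\frac1{d(a,b)}.\tag{6}$$
By the Dirichlet principle, $d(a,b)$ is at most the effective resistance between $a$ and $b$ for the conductances $\frac12(\mu_yM(y,z)+\mu_zM(z,y))$. This comparison is known (*14*). Foster's theorem states that conductance times effective resistance, summed over edges, is one less than the number of vertices. Hence
$$E\,d(X_0,X_1)\le2k.$$
Every metric space on at most $k$ points has a random partition into sets of diameter at most $\Delta$ which separates each pair $a,b$ with probability $O(d(a,b)\log k/\Delta)$ (*15*). Some realization of this partition satisfies (a).

Next, sum the first identity in (6) along the path. This expresses $N_a(t)/\mu_a-N_b(t)/\mu_b$ as $d(a,b)$ times
$$f(X_0)-f(X_t)+\sum_{j<t}\big(f(X_{j+1})-Mf(X_j)\big).$$
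The last sum is a martingale, and (6) bounds its variance by $2t/d(a,b)$. So for $a,b$ in the same cluster,
$$E\big|N_a(t)/\mu_a-N_b(t)/\mu_b\big|\le\Delta+\sqrt{2t\Delta}.\tag{7}$$

We construct $Z$ as a trace process, a device from the theory of metastability (*16*). Choose a representative $a_i\in G_i$ of largest stationary mass. Let $\tau_0$ be the first time that $X$ visits the representative of its initial cluster. From then on, each visit $X_j=a_i$ makes $Z$ spend time $\zeta_jw_i/\mu_{a_i}$ in state $i$, where the $\zeta_j$ are independent unit exponentials.

The successive visits to representatives form a Markov chain with invariant weights $\mu_{a_i}$. Thus $Z$ is an irreducible Markov chain with invariant law $(w_i)$. It also starts in that law.

Define
$$S_i(t)=\frac1{\mu_{a_i}}\sum_{\tau_0\le j<t}\zeta_j1\{X_j=a_i\},\qquad \Gamma(t)=\sum_iw_iS_i(t).$$
Then $L_i(\Gamma(t))=w_iS_i(t)$. The round-trip identity controls the visits before $\tau_0$, and a variance bound controls the exponentials:
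$$E|S_i(t)-N_{a_i}(t)/\mu_{a_i}|\le\Delta+\sqrt{t/\mu_{a_i}}.$$
Since $\sum_iw_i/\mu_{a_i}\le k$, combining this with (7) gives
$$\sum_i\sum_{a\in G_i}E|N_a(t)-\mu_aS_i(t)|\le2\Delta+\sqrt{2t\Delta}+\sqrt{tk}.$$
The same quantity bounds $E|\Gamma(t)-t|$. Finally, $\sum_i|L_i(t)-L_i(\Gamma(t))|=|t-\Gamma(t)|$, which proves (b).

For (c), note that $E|T_a-T_{a_i}|\le\Delta$ for $a\in G_i$, and $E\tau_0\le\Delta$. If $T_{a_i}\ge\tau_0$, then $Z$ first hits $i$ at time $\Gamma(T_{a_i})$. Since $\Gamma$ is monotone, $\max_{t\le2n}|\Gamma(t)-t|/n\to0$ in probability. So for any fixed $0<\delta<\alpha$, the probability in (c) is at most $o(1)$ plus the probability that $Z$ first hits $i$ during $[(\alpha-\delta)n,(1+\delta)n]$.

That probability is zero if $s=0$. Otherwise, let $\tau$ be the length of an excursion of $Z$ away from $i$. Entries into $i$ occur at rate at most $1/E\tau$. The hitting time therefore has density at most $P(\tau>t)/E\tau\le\gamma_s/t$ on $t>0$. Integrate, and let $\delta\to0$. $\square$

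### The bound for $n\approx k^2$

Let $k\to\infty$ and $n/k^2\to c\in(0,\infty)$. Apply Lemma 3 with $\Delta=k^{3/2}$. The bound in (a) is then $o(1)$, and the bound in (b) is $o(n)$ for $t\le n$.

Suppose that during the block the chain is at $a\in G_i$, with $N$ previous departures from $a$. If $N\le Ak$, use Lemma 2 with $G=G_i$, and call the associated measure $\nu_a$. For the other departures from $a$ in the block, use a new KT rule. These predictors belong to a family of size at most $(k+1)^ke^{\eta k^2}$.

By (4), the KT steps cost at most $\delta_An$, where $\delta_A=(\frac12\log(1+A)+2)/A$. The terms $Ke_a$ from Lemma 2 cost $o(n)$, by (a). We bound the positive parts in Lemma 2 by summing over *all* $a$ and $N\le Ak$, whether or not the pair occurs in the block. This removes any dependence on the path, and costs $\eta Ak^2+o(n)$.

Each $\rho_{\nu_a}$ is monotone and bounded by $K$. By (b), the remaining block loss is therefore
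$$E\sum_a\sum_{N=N_a(n')}^{N_a(n)-1}\rho_{\nu_a}(N/k)
=E\sum_i\int_{L_i(n')}^{L_i(n)}\sum_{a\in G_i}\frac{\mu_a}{w_i}\,\rho_{\nu_a}\Big(\frac{\mu_al}{w_ik}\Big)\,dl+o(n).$$

We now pool the rows of each cluster. Set
$$s_a=\frac{\mu_ak_i^2}{w_ik},\qquad \pi_i=\frac{k}{k_i^2}\sum_{a\in G_i}\nu_a^{[s_a]}.$$
The measure $\pi_i$ has mass at most one and first moment at most $1+\eta$, so $\pi_i/(1+\eta)\in\mathcal P$. By scaling and superadditivity, the integrand above is at most $\rho_{\pi_i}(l/k_i^2)$.

Substitute $l=L_i(t)$ and take $x_i=k_i/k$. By (1), the expectation is at most $(1+\eta)\int_{n'}^n\Psi(t/k^2)\,dt$. Lemma 1 now yields
$$\limsup R(n,k)\le(1+\eta)\Psi((1-\varepsilon)c)+\frac{\delta_A+\eta(A+1)/c}{\varepsilon}.$$
Let $\eta\to0$, then $A\to\infty$, then $\varepsilon\to0$. We obtain
$$\limsup R(n,k)\le\Psi(c).\tag{8}$$

### The bound for fixed $k$

Now fix $k$ and take $\Delta=n/\sqrt{\log n}$. Let $\bar m_a$ be $\max(1,n\mu_a)$ rounded up to a power of two, and let $m_a=\lfloor\bar m_a/\log n\rfloor$. The partition and these numbers have only $(\log n)^{O(1)}$ possible values. Divide the departures from $a\in G_i$ in the block according to the number $N$ of previous departures from $a$.

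If $m_a\le N\le\bar m_a\log n$, use the add-one estimator. Summing its risk over this entire range gives $O(\log\log n)$.

If $N>\bar m_a\log n$, use a new KT rule. This range is reached with probability at most $1/\log n$, so its cost is $O(1)$.

If $N<m_a$, use the equal Bayes mixture of two new KT rules, one on $G_i$ and one on all $k$ states. When this range is nonempty, $m_a\le2n\mu_a/\log n$. By (a), the probability that one of the first $m_a$ symbols of stream $a$ lies outside $G_i$ is at most $m_ae_a=o(1)$. The cost is therefore at most
$$\tfrac{k_i-1}{2}\,P\big(T_a<n,\ N_a(n')<m_a\big)\log n+o(\log n).$$
The expected time needed for $m_a$ returns to $a$ is $m_a/\mu_a=o(n)$. So, except with probability $o(1)$, the event in this display forces $T_a\ge\alpha n$, where $\alpha=1-\varepsilon-\varepsilon^2$.

With $s+1$ clusters, $\sum_i\binom{k_i}2\le\binom{k-s}2$. By (c), the total block loss is at most $(C_k\log(1/\alpha)+o(1))\log n$. Applying Lemma 1 and letting $\varepsilon\to0$ gives
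$$R(n,k)\le(C_k+o(1))\frac{\log n}{n}.\tag{9}$$

## Lower bounds

As in (*1*), we bound the minimax risk by Bayes risks. The states are divided into groups, and the group label follows a known Markov chain. On entering a group, the chain picks a uniform state in it. While it stays in the group, it moves from $a$ according to a random row $\theta_a$. The rows are independent. This extends the construction of (*6*), which adjoins one slow state to an unknown chain.

### Priors with independent entries

**Lemma 4.** *Let $\pi$ be a probability measure on $[\eta,1/\eta]$ with mean one. Draw $\xi_1,\dots,\xi_r$ independently from $\pi$, and put $\theta=\xi/\sum_b\xi_b$. Generate samples from $\theta$ as the labels of successive arrivals of independent Poisson processes with rates $\xi_b$. Let $V_N$ be the conditional Bayes KL risk for $\theta$, given the first $N$ arrival times and labels. Then $V_N\le2\log(1/\eta)$. For every fixed $A$, as $r\to\infty$,*
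$$\max_{N\le Ar}|V_N-\rho_\pi(N/r)|\to0\quad\text{in probability}.$$

The uniform estimate gives the first claim. Let $u$ be the $N$th arrival time, and $j_b$ the count of $b$ at that time. Under the posterior, the $\xi_b$ are independent, with laws proportional to $t^{j_b}e^{-ut}\pi(dt)$. Let $g(j_b,u)$ be the posterior mean of $\xi_b$, and $v(j_b,u)$ the posterior expectation of $\ell(\xi_b,g(j_b,u))$.

With $\varphi(y)=y\log y$, and expectations taken under the posterior,
$$V_N=\frac1r\sum_b\big(E\varphi(r\theta_b)-\varphi(E\,r\theta_b)\big).$$
The posterior variance of $\sum_b\xi_b$ is $O(r)$, and $\varphi$ is Lipschitz on $[\eta^2,\eta^{-2}]$. We may thus replace $\sum_b\xi_b$ by its posterior mean, obtaining
$$V_N=\frac{\sum_bv(j_b,u)}{\sum_bg(j_b,u)}+O(r^{-1/2})$$
uniformly in the data.

At a fixed time $u$, the averages over $b$ of $v$, $g$ and the counts converge to $\rho_\pi(u)$, $1$ and $u$, respectively. This convergence is uniform on bounded time intervals. Indeed, the counts are monotone, few coordinates have an arrival in a short interval, and $v$ and $g$ are bounded and Lipschitz in $u$ uniformly in the count. In particular, the $N$th arrival time is $N/r+o(1)$ uniformly, and the lemma follows. $\square$

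Let $k\to\infty$ with $n/k^2\to c$. Fix $Z$, $x$ and $(\pi_i)$ in (1), and let $Q$ be the generator of $Z$.

We may assume that each $\pi_i$ satisfies the hypotheses of Lemma 4. To arrange this, multiply it by a number just below one and add an atom to make its mass and mean equal to one. Then contract its support slightly towards $1$. By superadditivity and continuity, the value in (1) decreases by an arbitrarily small amount.

Take groups $G_i$ of sizes $k_i=\lfloor x_ik\rfloor$, with label transition matrix $I+Q/n$. Draw the rows in $G_i$ as in Lemma 4, using $\pi_i$.

The stationary initial state depends on the rows, and we first remove this dependence. Start instead at time $-k$, with a stationary label and a uniform state in its group. Since $\theta_a(b)\ge\eta^2/k_i$, two copies with the same label path can be made to coalesce with probability at least $\eta^2$ at each step. So the law of $(M,X_0,\dots,X_{n+1})$ changes by at most $(1-\eta^2)^k$ in total variation. The Bayes risk is
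$$H(X_{n+1}\mid X_0,\dots,X_n)-E\,H(M(X_n,\cdot)),$$
where $H$ denotes entropy. It changes by $o(1)$, because the logarithm of the number of paths is polynomial in $k$.

Now reveal the path from time $-k$, and the Poisson arrival times of all stream symbols used. This can only reduce the Bayes risk. The likelihood factors over rows, so the conditional risk at time $n$ is $1-O(1/n)$ times the quantity $V$ of Lemma 4 for row $X_n$.

It remains to count the samples in that row. Let $\mathbf N=(N_a)_{a\in G_i}$ count the stream symbols used up to time $n-1$, and let $|\mathbf N|$ be their total. Let $\theta$ be the matrix of rows in $G_i$, and $\mathbf u$ the uniform distribution on $G_i$. Then
$$E\|\mathbf N-\mathbf N\theta\|_1=O(\sqrt{nk}),\qquad E\|\mathbf u-\mathbf u\theta\|_1=O(k^{-1/2}).$$
For the first bound, the number of stream symbols equal to $b$ differs from $(\mathbf N\theta)_b$ by a martingale with variance at most $E(\mathbf N\theta)_b$. These arrival counts agree with the departure counts $N_b$ except at the two endpoints and at group switches, of which there are $O(1)$ in expectation. The second bound holds because the entries in a column are independent, have mean $1/k_i$, and are $O(1/k)$.

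The matrix $\theta$ contracts zero-sum vectors in $\ell_1$ by the factor $1-\eta^2$. It follows that $E\|\mathbf N-|\mathbf N|\mathbf u\|_1=o(n)$. Together with Lemma 4, this gives
$$\frac1{k_i}\sum_{a\in G_i}E\Big|V_{a,N_a}-\rho_{\pi_i}\big(|\mathbf N|/k_i^2\big)\Big|\to0.$$

Given the rows and the history to time $n-1$, each value of $X_n$ has probability $O(1/k)$. In particular, $X_n\ne X_{n-1}$ with probability tending to one, and the same approximation holds for row $X_n$. Finally, the label at time $n$ and the numbers $|\mathbf N|/n$ converge jointly in law to $Z_1$ and the $L_i(1)$. Taking the supremum in (1), we obtain
$$\liminf R(n,k)\ge\Psi(c).\tag{10}$$

### Dirichlet priors and a clock

Now let $n/k^2\to\infty$. Fix $1\le s\le k-2$, an exit time $\tau$ as in (2), a large $\alpha$, and a small $\beta>0$.

Use $s$ states as a clock. They follow the transition probabilities $I+Q/n$, where $Q$ is the generator defining $\tau$. The resulting exit time $\tau_n$ has mean $nE\tau$, and $\tau_n/n\to\tau$ in law. On leaving the clock, the chain enters a single group of $r=k-s$ states with independent Dirichlet$(\alpha,\dots,\alpha)$ rows. At each step it leaves this group, and restarts the clock, with probability $1/(\beta n)$.

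For $t<T=\lfloor\beta^2n\rfloor$, consider the event that the chain is in the clock from time $0$ until it enters the group at time $n-t$, and then stays in the group through time $n+1$. These events are disjoint and independent of the rows. Each has probability at least
$$\frac{(1-\beta)P(\tau>1)-o(1)}{n(\beta+E\tau)}.$$
On each of them, the posterior is exactly a product of Dirichlet laws.

The Bayes risk of a Dirichlet law with parameters $\alpha_b$ and total $S$ is given by the formula used in (*1*):
$$\frac1S\sum_b\alpha_b\big(\psi(\alpha_b+1)-\log\alpha_b\big)-\big(\psi(S+1)-\log S\big).$$
The digamma function satisfies $\frac1{2y}-\frac1{12y^2}\le\psi(y+1)-\log y\le\frac1{2y}$. So a row with $N$ observations has conditional risk at least
$$\Big(1-\frac1{3\alpha}\Big)\frac{r-1}{2(N+r\alpha)},$$
whatever those observations are.

To sum over $t$, let $W_0,\dots,W_{T-1}$ follow $\theta$ from a uniform start, with visit counts $N_b$. The sum of the terms $1/(N+r\alpha)$ along this path is at least $\sum_b\log\frac{1+N_b}{r\alpha}$.

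Put $A_b=\sum_{t<T-1}\theta_{W_t}(b)$. The exponential supermartingale gives $Ee^{A_b/2-N_b}\le1$, so $E(A_b/2-N_b)_+\le1$. Hence $E\log(1+N_b)\ge E\log A_b-\log4$. By concavity of the logarithm,
$$\frac1r\sum_b\log A_b\ge\log\frac{T-1}{r}+\min_a\frac1r\sum_b\log(r\theta_a(b)).$$
Each of the $r$ averages in the minimum has mean at least $-1/\alpha$ and variance at most $\psi'(\alpha)/r$. The expected minimum is therefore at least $-1/\alpha-\sqrt{\psi'(\alpha)}$, uniformly in $r$.

The sum along the path thus has expectation at least $r(\log(n/k^2)-O(1))$. Multiply these bounds, let $\alpha\to\infty$ and $\beta\to0$, and optimize over $\tau$ and its time scale. For each fixed $s$, this gives
$$R(n,k)\ge(\gamma_s-o(1))\binom{k-s}2\frac{\log(n/k^2)}{n}.\tag{11}$$

## Asymptotic analysis

The upper and lower bounds agree in both regimes.

**Theorem 1.** *If $k\to\infty$ and $n/k^2\to c\in(0,\infty)$, then $R(n,k)\to\Psi(c)$.*

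This is (8) and (10). $\square$

The same lemmas identify the i.i.d. benchmark. Lemmas 1 and 2, applied to a single stream with $G$ the whole alphabet, bound the limiting minimax risk for $N/m\to c$ above by $\Phi(c)$. Lemma 4 gives the matching lower bound. In particular, the add-one estimator shows that $\Phi(c)\le\log(1+1/c)$.

**Theorem 2.** *If $k\ge3$ and $n/k^2\to\infty$, with $k$ fixed or varying, then*
$$R(n,k)=(1+o(1))\,\frac{C_k}{n}\log\frac n{k^2}.$$

It suffices to consider subsequences along which $k$ is constant or tends to infinity. In the first case, use (9) and (11). In the second, use (5) and (11), let $s\to\infty$, and recall that $C_k\sim k^2/2$. $\square$

So dependence is costly when data are plentiful. The last result shows that on a whole interval of small $c$ its limiting cost is zero.

**Theorem 3.** *There is $c_0>0$ such that $\Psi(c)=\Phi(c)$ for every $c\le c_0$. As $c\to0$, their common value is*
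$$\log(1/c)-\log\log(1/c)-1+o(1).\tag{12}$$
*As $c\to\infty$, $\Psi(c)\sim(\log c)/(2c)$, and hence $\Psi(c)/\Phi(c)\to\infty$.*

The last assertion follows from Theorems 1 and 2 by a diagonal argument. For the others, we bound each term $v_i$ of the sum in (1).

*Occupation times.* Fix a state $i$ of $Z$, with stationary mass $w$. Let $L$ have the law of $L_i(1)$ given $Z_1=i$. Run the reversed chain from $i$. Its inverse local time at $i$ is $\sigma(l)=l+J(l)$, where $J$ is a compound Poisson process with $EJ(l)=l(1-w)/w$. The variable $L$ is the first passage time of $\sigma$ above $1$.

For $\lambda>0$, the compensation formula gives
$$Ee^{-\lambda L}\le E\int_{[0,L]}e^{-\lambda l}\,d\sigma(l)=\frac{1-Ee^{-\lambda L}}{\lambda w}.$$
Also, $E\log(1/L)\le\int_0^1P(J(l)\ge1-l)\,dl/l$. Use Markov's inequality on $[0,\frac12]$, and $J(l)\le J(1)$ on $[\frac12,1]$. We obtain
$$Ee^{-\lambda L}\le\frac1{1+\lambda w},\qquad E\log\frac1L\le\frac{3(1-w)}{w}.\tag{13}$$

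*A scalar bound.* In the definition of $\rho_\pi(U)$, take $g(0)=1$ and $g(j)=\beta j/U$ for $j\ge1$, where $0<\beta\le1$. Since $E[y/Y_y\mid Y_y\ge1]\le2$, Jensen's inequality gives
$$E\,\ell(t,g(Y_{Ut}))\le1+t\big(\beta-1+\log(2/\beta)+e^{-Ut}\log(\beta t/2)\big).$$
Note that $\beta-1+\log(2/\beta)>0$. Put $U=cL/x_i^2$, average using (13), and integrate against $\pi_i$. This yields $v_i\le w_i\Theta(cw_i/x_i^2)$, where
$$\Theta(u)=\inf_{0<\beta\le1}\Big[\beta+\log\frac2\beta+\sup_{t>0}\frac{\log_+(\beta t/2)}{1+tu}\Big].$$
The function $\Theta$ is nonincreasing, and the one-state case shows that $\Phi\le\Theta$.

The inner supremum $V$ solves $V+\log V=\log(\beta/(2u))-1$. Write $\Lambda=\log(1/u)$ and take $\beta=1/\Lambda$. As $u\to0$, this gives $\Theta(u)\le\Lambda-\log\Lambda-1+o(1)$.

Conversely, the prior $(1-1/t)\delta_0+(1/t)\delta_t$ has $\rho_\pi(u)\ge e^{-ut}\log t$. Taking $t=1/(u\Lambda)$ gives the matching lower bound. Thus both $\Phi$ and $\Theta$ have the expansion (12).

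We draw two consequences. Set $\delta=e^{-8}$. First, for all sufficiently small $c$ and *all* $z>0$,
$$\Theta(cz)\le\Phi(c)+\delta/2+\log(1/z+\delta/2).\tag{14}$$
This follows from the expansions when $z\le2/\delta$, and from monotonicity when $z>2/\delta$.

Second, the concave functions $z\mapsto z(\Phi(zu)-\Phi(u))$ converge to $-z\log z$ as $u\to0$. Their one-sided derivatives at $z=1$ therefore converge to $-1$. For all small $u$,
$$-2\le u\,\Phi'(u\pm)\le-\tfrac12.\tag{15}$$

*No dominant cluster.* Suppose that every $x_i\le1-\delta$, so that $\sum_ix_i^2\le1-\delta$. By (14) and Jensen's inequality,
$$\sum_iv_i-\Phi(c)\le\delta/2+\log\Big(\sum_ix_i^2+\delta/2\Big)\le0.$$

*One dominant cluster.* Otherwise, say $x_1=1-y$ with $0\le y<\delta$, and write $w=w_1$. By (15) and (13),
$$v_1\le w\big(\Phi(c/x_1^2)+2E\log(1/L)\big)\le w\Phi(c)-wy+6(1-w).$$
If $w=1$, we are done. If not, put $z=y^2/(1-w)+\delta/2$. Since $\sum_{i>1}x_i^2\le y^2$, (14) and Jensen's inequality give
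$$\sum_{i>1}v_i\le(1-w)\big(\Phi(c)+1+\log z\big).$$
Using $7+\log z\le e^8z-2$, we conclude that
$$\sum_iv_i-\Phi(c)\le-wy+e^8y^2-(1-w)\le-y+e^8y^2\le0.$$
Hence $\Psi(c)\le\Phi(c)$ for all sufficiently small $c$. The reverse inequality always holds. $\square$

## Discussion

The least favorable chains change character as the amount of data grows. With sparse data they can be taken to mix in a bounded number of steps, and the bigram problem is asymptotically as hard as the i.i.d. problem of (*1*) on $k^2$ points. With plentiful data, the worst case keeps the unknown transitions out of view for as long as stationarity allows. The constant $C_k$ records the tradeoff between spending states on an accurate clock and spending them on unknown parameters.

Several questions remain open. Theorem 3 shows that
$$c_*=\sup\{c:\Psi=\Phi\text{ on }(0,c]\}$$
is positive and finite, but we have not computed it or proved that $\Psi>\Phi$ at every larger $c$. We do not know whether one cluster of macroscopic size, together with a clock, always suffices in (1). Nor do we know whether sums of i.i.d. exponentials attain $\gamma_s$ for every $s$. If they do, each $\gamma_s$ reduces to a one-dimensional maximization.
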